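# Distributed Matching Without the Bounding Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *distributed matching* when no upper bound is known on the ratio between the target and the proposal. Standard rejection sampling, ensemble rejection sampling and terminating implementations of the Poisson matching lemma all use such a bound. Greedy rejection sampling (GRS) does not, and Phan and Khisti (2025) showed that its conditional matching probability can vanish. We ask whether this is a defect of GRS or the price of not knowing the bound, and we determine that price.

For targets at total variation distance $\delta$, a known bound gives mismatch probability $2\delta/(1+\delta)$. We prove that the worst case for GRS is $(1+o(1))\,\delta\ln(1/\delta)$. Among all exact samplers with the termination guarantee of GRS, the optimum is $\Theta\big(\delta\log(1/\delta)/\log\log(1/\delta)\big)$. If long runs may be more likely by any constant factor above one, it drops to $\Theta\big(\delta\sqrt{\log(1/\delta)}\big)$. The latter is a case of a general trade-off, which also shows that no uniform termination guarantee permits mismatch $O(\delta)$.

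## 1 Introduction

In distributed matching, two parties hold targets $P^A$ and $P^B$ and share a stream of proposals from a distribution $Q$. Each selects a proposal that follows its own target, and they want to select the same one. The Poisson matching lemma (PML) [2] bounds the probability of this event and underlies many one-shot coding theorems.

Phan and Khisti [1] look for schemes that match well, sample exactly and terminate. Their results for standard rejection sampling (RS) and ensemble rejection sampling (ERS) [6] assume a *bounding condition*: a number $\omega\ge dP/dQ$ is known. The usual stopping rule for the PML needs the same information. The only exact scheme in their comparison that terminates without it is GRS [3, 4], and GRS is also the one for which they find a counterexample. This raises a question: *how well can an exact, terminating sampler match if it does not know how large the ratio gets?*

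The answer depends on how reliably the sampler must stop. Suppose that a fraction $s$ of the target's mass lies at extremely large ratios. Any exact sampler then runs extremely long with probability about $s$ or more. We say that it has *termination profile* $g$ if this probability is at most $g(s)$. The table gives the worst-case mismatch probability at total variation distance $\delta$.

| Sampler | Profile $g(s)$ | Mismatch probability |
|---|---|---|
| RS or PML, bound known [1, 2] | not applicable | $2\delta/(1+\delta)$ |
| GRS | $s$ | $(1+o(1))\,\delta\ln(1/\delta)$ |
| Optimal | $s$ | $\Theta\big(\delta\log(1/\delta)/\log\log(1/\delta)\big)$ |
| Optimal | $cs$, any fixed $c>1$ | $\Theta\big(\delta\sqrt{\log(1/\delta)}\big)$ |
| Optimal | $2\sqrt s$ | $\Theta\big(\delta\sqrt{\log\log(1/\delta)}\big)$ |

Our contributions are the following.

1. We prove an asymptotically sharp matching lemma for GRS. We also show that the counterexample of [1] has an analogue for every sampler with a termination profile.
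2. We introduce *anchored rejection sampling*, an exact scheme that needs no bound, uses the same kind of integrals as GRS, and has a mismatch probability of smaller order.
3. We prove converses that meet these bounds up to constant factors, for $g(s)=s$ and for every profile that exceeds $s$ by at least a constant factor.

## 2 Related Work

*Distributed Matching.* The mismatch $2\delta/(1+\delta)$ goes back to correlated sampling [8, 9], and Bavarian et al. [10] proved it optimal. The importance matching lemma [7] uses finitely many proposals, but its output is biased. The closest work is [1], which treats RS and ERS under the bounding condition and gives one negative example for GRS. We know of no earlier matching lemma for GRS, and no earlier converse that separates terminating samplers from the PML by an unbounded factor.

*Channel Simulation.* GRS and its Poisson version [5] are exact without a bound, and our analysis of GRS borrows the continuous-time view of [5]. Much is known about the coding cost [11, 12] and runtime [13] of exact samplers, and about approximate sampling from finitely many proposals [14, 15]. These works do not compare the outputs for two targets.

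*Techniques.* Our anchors adapt content-defined chunking [16], which keeps file boundaries stable under insertions. Synchronization over several scales also appears in [17]. Using Ramsey's theorem to make a rule depend only on relative order is an idea of Yao [18], applied to switching costs in [19]. Kuszmaul [20] proves a nearly logarithmic lower bound for history-independent storage allocation. That problem resembles our case $g(s)=s$, but its obstruction is a finite number of slots, which is absent here.

## 3 Problem Setup

### 3.1 Bound-Free Samplers

Fix an atomless proposal $Q$; atomlessness is used only in the lower bounds. For a target $P\ll Q$, write $r=dP/dQ$ and define the mass above level $h$ by
$$S(h)=\mathbb E_Q\,(r-h)_+=1-\mathbb E_Q\min(r,h).$$
The common randomness is $W=(W_0,Y_1,Y_2,\dots)$. Here $Y_i\sim Q$ are i.i.d., and $W_0$ is arbitrary and independent of them. It includes i.i.d. uniforms $U_i$ on $(0,1)$.

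**Definition 3.1.** A *bound-free sampler* assigns to every $P\ll Q$ a runtime $\tau$ and an index $K\le\tau$ with $Y_K\sim P$. For each $t$, whether $\tau\le t$, and if so the value of $K$, must be a function of
$$W_0,\qquad Y_1,\dots,Y_t,\qquad r(Y_1),\dots,r(Y_t),\qquad\text{and the function }\min(r,t).$$

The definition allows unlimited computation, a return to any earlier proposal, and any integral of the truncated ratio. What it withholds is where the mass above level $t$ lies.

### 3.2 Termination Profile

**Definition 3.2.** Let $g:[0,1]\to[0,\infty)$ be continuous and strictly increasing, with $g(0)=0$. A bound-free sampler has *profile* $g$ if, for all $h<\infty$ and $s\in(0,1]$,
$$\lim_{t\to\infty}\ \sup_{P:\,S(h)\le s}\Pr(\tau>t)\le g(s).$$

Thus, if the bounding condition holds up to mass $s$, some fixed budget suffices except with probability about $g(s)$. The sampler is told neither $h$ nor $s$. Since $S(h)\to0$, any profile implies almost sure termination.

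Exactness forces $g(s)\ge s$. Indeed, $P=(1-s)Q+sQ(\cdot\mid C)$ has $S(1)\le s$ and $\Pr(\tau>t)\ge s-tQ(C)$, and $Q(C)$ can be arbitrarily small.

Put $\bar g(s)=\max(g(s),2s)$ and define
$$\ell_0=1,\qquad \bar g(\ell_{i+1})=\ell_i,\qquad g^*(\delta)=\min\{i:\ell_i\le\delta\}.\tag{1}$$
So $\ell_{i+1}\le\ell_i/2$, and $g^*(\delta)$ counts the iterations of $\bar g$ needed to bring $\delta$ up to $1$.

### 3.3 Distributed Matching

We use the setting without communication from [1, Section 3.2.1]. Both parties run the sampler on the same $W$ and output $Y_A=Y_{K_A}$ and $Y_B=Y_{K_B}$. For $0<\delta\le1/16$, the worst-case mismatch is
$$\mathcal E(\delta)=\sup\{\Pr(Y_A\ne Y_B):\mathrm{TV}(P^A,P^B)\le\delta\}.$$

## 4 Greedy Rejection Sampling

**Sample Selection.** Let $h_0=0$, $s_t=S(h_t)$ and $h_{t+1}=h_t+s_t$. GRS accepts proposal $t+1$ if
$$h_t+s_tU_{t+1}<r(Y_{t+1}).$$
It is exact, and $\Pr(K>t)=s_t$ [3, 4]. It is bound-free because $h_t\le t$. If $s_t>S(h)$, then $ts_t\le h_t<h$. Hence $s_t\le\max(S(h),h/t)$, and GRS has the best possible profile, $g(s)=s$.

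**Distributed Matching.** On average, GRS loses only a logarithmic factor.

**Proposition 4.1.** *For GRS,*
$$\frac{\delta}{1+\delta}\ln\frac1\delta\ \le\ \mathcal E(\delta)\ \le\ \delta\ln\frac1\delta+4\delta.$$

*Proof:* See Appendix A.

The PML also guarantees a conditional matching probability of at least $1/2$ wherever the two densities agree. The example in [1] shows that GRS has no such guarantee. No other sampler in our class has one either, which is why we study the average mismatch.

**Proposition 4.2.** *For every sampler with a profile and every $\eta>0$, there are targets $P^A,P^B$ and a set $C'$ with $P^A(C')>0$ such that $r_A=r_B$ on $C'$ and $\Pr(Y_A=Y_B\mid Y_A\in C')\le\eta$.*

*Proof:* See Appendix B.

## 5 Anchored Rejection Sampling

### 5.1 Background

**Layers.** Cut the region under $r$ into horizontal layers of unit height. Layer $j\ge1$ has mass $m_j=S(j-1)-S(j)$. Our samplers first draw $J\sim(m_j)$, independently of the pairs $(Y_i,U_i)$. They then run standard RS inside that layer:
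$$K=\min\{i:\ J-1+U_i<r(Y_i)\}.\tag{2}$$
The task is to draw $J$ stably while reading $S(1),S(2),\dots$ in order.

**The Tape.** Give $\mathcal Z=\{0,1,2,\dots\}\times(0,\infty)$ the product $|\cdot|$ of counting and Lebesgue measure. Order it by $(j,u)\prec(j',u')$ if $j>j'$, or if $j=j'$ and $u<u'$. Add a dummy layer with $m_0=\infty$. The *tape* of a target is $\mathcal T=\{(j,u):u\le m_j\}$, and the *position* of any $z=(j,u)\in\mathcal Z$ is
$$x(z)=|\{z'\in\mathcal T:z'\prec z\}|=S(j)+\min(u,m_j).$$

Position is a measure-preserving bijection from $\mathcal T$ to $(0,\infty)$. If a tape point has uniform position on $(0,1]$, its layer therefore has law $(m_j)$. For an integer $h$, the part of the tape above position $S(h)$ can be inspected using only $S(1),\dots,S(h)$.

**Marks.** A *scan with mean $\lambda$* moves down the tape to the first point, or *mark*, of a fresh shared Poisson process of rate $1/\lambda$ on $\mathcal Z$. Marks are attached to points of $\mathcal Z$. Two parties whose tapes are slightly shifted will therefore usually find the same mark, and can use it as a common *anchor* from which to measure distances.

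**Proposition 5.1.** *Suppose a rule selects a tape point with uniform position on $(0,1]$, and inspects a position at most $s$ with probability at most $g(s)$. Let $J$ be the layer of that point. Then (2) is a bound-free sampler with profile $g$, and for targets at distance at most $\delta$,*
$$\Pr(K_A\ne K_B)\le\Pr(J_A\ne J_B)+2\delta.$$
*For channel simulation with $Q=P_Y$, its coding cost is at most $I(X;Y)+2\log_2(I(X;Y)+2)+5$ bits.*

*Proof:* See Appendix C.1.

### 5.2 Matching with the Profile of GRS

**Sample Selection.** Run phases $p=1,2,\dots$, with $a=1/p!$ and $b=1/(p+1)!$.

1. Take a fresh shared unit-rate Poisson process on $\mathcal Z\times(0,\infty)$, whose last coordinate is time. The anchor $z_0$ is its earliest point in the window $\{z\in\mathcal T:a+b<x(z)\le2a+b\}$.
2. Set $X=x(z_0)-a$. Scan with mean $b$ from position $\min(X,a)$ down to position $b$.
3. If a mark is found, select it. Otherwise go to the next phase.

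**Proposition 5.2.** *This rule gives a sampler with profile $g(s)=s$ and*
$$\mathcal E(\delta)\le36\,\delta\max\{p:p!\le1/\delta\}=O\!\left(\frac{\delta\log(1/\delta)}{\log\log(1/\delta)}\right).$$

*Proof:* See Appendix C.3.

### 5.3 Matching with Larger Profiles

Suppose $g(s)\ge(1+\theta)s$ for some $\theta\in(0,1]$, and put $\epsilon=\theta/16$. We now use a chain of anchors at the decreasing scales (1).

**Sample Selection.** Phase $p\ge0$ has $a=\ell_{p^2}$, $b=\ell_{(p+1)^2}$ and stages $I_p=\{p^2,\dots,(p+1)^2-1\}$. Using shared randomness, choose a single phase, giving phase $p$ probability $a-b$. Repeat the following trial with fresh shared randomness until it succeeds.

1. Start at an exponentially distributed position with mean $a/\epsilon$.
2. For each $i\in I_p$ in increasing order, skip down by $\ell_i$ and then scan with mean $\epsilon\ell_i$. The trial fails if it runs off the tape.
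3. Let $X'$ be the final position and $V$ a shared uniform. Select the final mark if $b<X'\le a$ and $V\le e^{\epsilon(X'/a-1)}$. Otherwise the trial fails.

A trial cannot succeed once stage $i$ reaches the *floor*
$$f_i=b+\sum_{k\in I_p,\ k>i}\ell_k\ \ge\ \ell_{i+1}.$$
We abandon it there. This changes no outcome, and stage $i$ then inspects only positions above $f_i$.

**Proposition 5.3.** *This rule gives a sampler with profile $g$ and*
$$\mathcal E(\delta)\le71\,\epsilon^{-2}\,\delta\,\big\lceil\sqrt{g^*(\delta)}\,\big\rceil.$$

*Proof:* See Appendix C.4.

The square root balances two costs. A shift of the tape is absorbed by the first anchor, so it costs $O(\delta)$ in each phase. A change inside the tape costs $O(\delta)$ in each stage, but only in the phases near it. With $g^*$ scales in all, it is best to use about $\sqrt{g^*}$ phases of about $\sqrt{g^*}$ stages.

## 6 Optimal Matching Probabilities

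Every sampler has to pay one of these two costs.

**Proposition 6.1.** *Every sampler with profile $g$ satisfies*
$$\mathcal E(\delta)\ge\tfrac1{38}\,\delta\sqrt{g^*(\delta)}.$$
*If $g(s)=s$, then also $\mathcal E(\delta)\ge c\,\delta\ln(1/\delta)/\ln\ln(1/\delta)$ for a universal constant $c>0$.*

*Proof:* See Appendix D.

Together with Propositions 5.2 and 5.3, this gives the main result.

**Theorem 6.2.** *The infimum of $\mathcal E(\delta)$ over bound-free samplers with profile $g$ is*
$$\Theta\!\left(\frac{\delta\log(1/\delta)}{\log\log(1/\delta)}\right)\quad\text{if }g(s)=s,\qquad\qquad\Theta\!\left(\delta\sqrt{g^*(\delta)}\right)\quad\text{if }g(s)\ge(1+\theta)s.$$
*The constants are universal in the first case and depend only on $\theta$ in the second. In each case one sampler attains the stated order for all $\delta$.*

**Remark 6.3.** Since $g^*(\delta)\to\infty$ as $\delta\to0$, no profile allows mismatch $O(\delta)$. Every larger order is attainable. Given $\varphi\ge1$ with $\varphi(\delta)\to\infty$, choose $\ell_i\le\ell_{i-1}/2$ so that $\varphi^2\ge i+1$ on $(0,\ell_i)$. Interpolate $g(\ell_i)=\ell_{i-1}$ and $g(1)=2$ linearly. Then $g(s)\ge2s$ and $g^*\le\varphi^2$.

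**Remark 6.4.** The lower bounds hold, up to a factor $2$, even if party $B$ uses a different and unrestricted rule. By the triangle inequality, the outputs of $A$'s rule on $P$ and on $P'$ can be compared through the output of $B$'s rule on $P'$.

## 7 Conclusion

Dropping the bounding condition costs an unbounded factor in the mismatch probability. We have determined this factor in terms of the termination guarantee. GRS is within a factor $\log\log(1/\delta)$ of optimal for its own guarantee, while a slight relaxation reduces the loss to $\sqrt{\log(1/\delta)}$.

Our constants are large, so the gains over GRS are asymptotic. The converse needs a profile, and it remains open whether almost sure termination alone rules out mismatch $O(\delta)$.

## A Proof of Proposition 4.1

### A.1 Upper Bound

Let $h_A(v)$ and $h_B(v)$, $v\ge0$, interpolate the two threshold sequences linearly. On $(t,t+1)$ their slopes are the survival probabilities $s^A_t$ and $s^B_t$.

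We have $|S_A-S_B|\le\delta$, and $h\mapsto h+uS(h)$ is $1$-Lipschitz for $u\in[0,1]$. By induction,
$$|h_A(v)-h_B(v)|\le\delta v.\tag{3}$$

Let $T$ be the first $t$ with $s^B_t\le\delta$. If $K_A\ne K_B$, then either $K_B>T$, or at some step up to $T$ both parties are running and exactly one accepts. Therefore
$$\Pr(K_A\ne K_B)\le\delta+\mathbb E_Q\int_0^T\min(h_A',h_B')\,\big|\mathbf 1\{h_A<r_A\}-\mathbf 1\{h_B<r_B\}\big|\,dv.$$

Add and subtract $\mathbf 1\{h_A<r_B\}$. The term comparing $r_A$ with $r_B$ contributes at most $\mathbb E_Q|r_A-r_B|\le2\delta$, by the substitution $h=h_A(v)$.

The other term is supported on the interval where exactly one threshold has reached $r_B$. If this interval is nonempty, it starts at some $v_0\le\int_0^T\mathbf 1\{h_B<r_B\}\,dv$. By (3), the lagging threshold rises by at most $\delta v_0$ on it. So this term contributes at most
$$\delta\,\mathbb E_Q\int_0^T\mathbf 1\{h_B<r_B\}\,dv=\delta\sum_{t<T}\Big(1-\frac{s^B_{t+1}}{s^B_t}\Big)\le\delta\Big(1+\ln\frac1{s^B_{T-1}}\Big)\le\delta\Big(1+\ln\frac1\delta\Big).$$
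Adding the contributions proves the upper bound.

### A.2 Lower Bound

**Nested Targets.** Take sets $C_1\supset C_2\supset\cdots$ with $Q(C_j)=q_j$. For a set $A$ of $n$ positive integers, let
$$P^A=\frac1n\sum_{j\in A}Q(\cdot\mid C_j),\qquad r_A=\sum_{j\in A}\frac{\mathbf 1_{C_j}}{nq_j}.\tag{4}$$
The $d$-th largest element of $A$ has *depth* $d$. Two such sets are *neighbours* if they share $n-1$ elements. With $n=\lceil1/\delta\rceil$, neighbours give targets at distance at most $\delta$.

Take $A=\{1,\dots,n\}$, $B=\{2,\dots,n+1\}$ and $q_j=\eta^j$, and let $\eta\to0$. The region under the ratio is a stack of slabs with bases $C_j$. Across the slab of an element $j$ of depth $d$, the function $S$ falls from $d/n$ to $(d-1)/n$ with slope $-q_j$. Each step inside that slab multiplies $s_t$ by $1-q_j$.

For $d\ge2$, the threshold thus passes the top of the slab at time $(1+o(1))\,q_j^{-1}\ln\frac d{d-1}$. For $d=1$ it never does. Apart from one boundary step, a proposal in $C_j\setminus C_{j+1}$ is acceptable exactly when it arrives before this time.

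The first arrival times in the sets $C_j\setminus C_{j+1}$, multiplied by $q_j$, converge to independent unit exponentials. With probability tending to one they occur in increasing order of $j$. In the limit there are therefore independent uniforms $V_j$ such that each party outputs a point of $C_j\setminus C_{j+1}$ for its first element $j$ with $V_j\le1/\mathrm{depth}(j)$.

A common element of depth $d$ in $A$ has depth $d+1$ in $B$. Party $A$ reaches it with probability $d/n$, and in that case so does $B$. The limiting matching probability is at most
$$\sum_{d=1}^{n-1}\frac dn\cdot\frac1{d+1}=1-\frac1n\sum_{d=1}^n\frac1d\le1-\frac{\delta}{1+\delta}\ln\frac1\delta.\qquad\square$$

## B Proof of Proposition 4.2

Fix $n\ge2$. Choose $t$ so that $\Pr(\tau>t)\le g(2/n)+1/n$ whenever $S(2)\le2/n$. Take a set $C$ with $Q(C)=q=1/(nt)$ and split it into cells $C^1,\dots,C^n$ of equal measure.

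Let $P^A=Q(\cdot\mid C)$. Let $P^{B_i}$ have ratio $1/q$ on $C^i$, ratio $t$ on $C\setminus C^i$, and a normalizing constant off $C$. Then $S_{B_i}(2)\le2/n$, and $\min(r_{B_i},t)$ does not depend on $i$.

Hence the event
$$H=\{\tau_{B_i}>t\}\cup\{Y_k\in C\text{ for some }k\le t\}$$
does not depend on $i$, and $\Pr(H)\le g(2/n)+2/n$. The events $\{Y_A=Y_{B_i}\in C^i\}$ are disjoint and lie in $H$, so one has probability at most $\Pr(H)/n$. Divide by $\Pr(Y_A\in C^i)=1/n$ and take $n$ large. $\square$

## C Analysis of Anchored Rejection Sampling

### C.1 Proof of Proposition 5.1

**Exactness and Termination.** Let $F_j=\{(y,u):0<u<1,\ j-1+u<r(y)\}$. Its measure under $Q\times\mathrm{Leb}$ is $m_j$. The output has density $\sum_j\min\{1,(r-j+1)_+\}=r$ with respect to $Q$.

Let $\tau$ be the larger of $K$ and the last $j$ for which $S(j)$ is read. Suppose $S(h)\le s$, where we may take $h$ to be an integer. Layers beyond $h$ are read only if a position at most $s$ is inspected. So for $t\ge h$,
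$$\Pr(\tau>t)\le g(s)+\sum_{j\le h}m_j(1-m_j)^t\le g(s)+h/t.$$

**Matching.** Given $J_A=J_B=j$, the indices differ with probability $|F^A_j\triangle F^B_j|/|F^A_j\cup F^B_j|$. Also $\Pr(J_A=J_B=j)\le|F_j^A|$. It remains to note that
$$\sum_j|F^A_j\triangle F^B_j|=\mathbb E_Q|r_A-r_B|\le2\delta.\tag{5}$$

**Coding Cost.** Every positive integer variable $N$ satisfies $H(N)\le\Phi(\mathbb E\log_2N)$, where $\Phi(x)=x+\log_2(x+1)+1$ [11]. Write $I=I(X;Y)$. Since $J\le1+r(Y_K)$ and $\mathbb E_P\log_2(1+1/r)\le1$, we have $\mathbb E\log_2J\le I+1$.

Given $X$ and $J$, the index $K$ is geometric with mean $1/m_J$. Hence $\mathbb E\log_2K\le H(J\mid X)\le\Phi(I+1)$. A prefix code for $K$ then costs at most $\Phi(\Phi(I+1))+1\le I+2\log_2(I+2)+5$. $\square$

### C.2 Preliminaries

Fix targets at distance at most $\delta$, and let $\Delta=\mathcal T_A\triangle\mathcal T_B$. Below, $E$ stands for either party. The sets $\mathcal T_A\setminus\mathcal T_B$ and $\mathcal T_B\setminus\mathcal T_A$ have equal measure, so (5) gives
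$$|\Delta|\le2\delta,\qquad|x_A(z)-x_B(z)|\le\delta\quad\text{for all }z\in\mathcal Z.$$
For numbers $\xi_A,\xi_B$, the two sets $\{x_E<\xi_E\}$ are nested. It follows that
$$\big|\big(\{x_A<\xi_A\}\triangle\{x_B<\xi_B\}\big)\cap\mathcal T_A\cap\mathcal T_B\big|\le\delta+|\xi_A-\xi_B|.\tag{6}$$

Once the parties share an anchor, only differences just below it matter.

**Proposition C.1.** *Suppose both parties start at $z_0$, skip down by $\ell$, and scan with mean $\lambda$. Let $z_A,z_B$ be the marks they find, if any. For $b>0$, the probability that $z_A$ exists, $x_A(z_A)>b$ and $B$ does not find $z_A$ is at most*
$$\frac1\lambda\int_{\Delta\cap\{x_A>b\}}\psi\big(x_A(z_0)-x_A(z)\big)\,dz,\qquad\psi(d)=2\cdot\mathbf 1\{0\le d\le\ell\}+e^{-(d-\ell)/\lambda}\,\mathbf 1\{d>\ell\}.$$

*Proof.* We may assume $x_A(z_0)-\ell>b$. Put $d(z)=x_A(z_0)-x_A(z)$ and $R_E=\{z\in\mathcal T_E:x_E(z)<x_E(z_0)-\ell\}$.

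On the stated event, the highest mark in $R_A\cup R_B$ lies in $(R_A\triangle R_B)\cap\{x_A>b\}$ and has no mark of $R_A$ above it. By the Mecke formula for Poisson processes, the expected number of such marks is
$$\frac1\lambda\int_{(R_A\triangle R_B)\cap\{x_A>b\}}e^{-(d(z)-\ell)_+/\lambda}\,dz.$$
The part inside $\Delta$ is at most the claimed integral with the $2$ in $\psi$ replaced by $1$.

For the part inside $\mathcal T_A\cap\mathcal T_B$, let $z_1\in\mathcal T_A$ satisfy $d(z_1)=\ell$. On the common tape, $R_A$ agrees with the initial segment of $\mathcal T_B$ of length $x_B(z_1)$. The set $R_B$ is the initial segment of length $(x_B(z_0)-\ell)_+$. These lengths differ by at most
$$|x_B(z_0)-x_B(z_1)-\ell|\le|\Delta\cap\{z:z_1\preceq z\preceq z_0\}|.$$
Every point of the last set has $0\le d\le\ell$ and $x_A>b$. This supplies the remaining part of $\psi$. $\square$

### C.3 Proof of Proposition 5.2

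**Exactness and Termination.** The variable $X$ is uniform on $(b,a+b]$. Given that the phase is reached, the selected position has density
$$\frac1a\left(\int_x^a\frac{e^{-(\xi-x)/b}}{b}\,d\xi+e^{-(a-x)/b}\right)=\frac1a,\qquad b<x<a.$$
By induction the phase is reached with probability $a$, and the selected position is uniform on $(0,1]$. No lower position is ever inspected. Proposition 5.1 thus applies with $g(s)=s$.

**Matching.** Let $p_0=\max\{p:p!\le1/\delta\}$. Consider a phase $p<p_0$, so that $b\ge\delta$. Given that both parties reach it, their outcomes can differ in three ways.

1. *The anchors differ.* The windows have measure $a$ and, by (6), differ in measure at most $4\delta$. This has probability at most $4\delta/a$.
2. *The anchors agree and $X_A>a-\delta$.* This has probability at most $2b/a$. By (6), the scanned regions differ in measure at most $5\delta$, and a mark must fall in the difference. The contribution is at most $10\delta/a$.
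3. *The anchors agree and $X_A\le a-\delta$.* Each party then scans from $X_E$. A common mark gives different outcomes only if its position for $A$ is within $\delta$ of $b$, which has probability at most $2\delta/a$. By Proposition C.1, applied to each party, the remaining probability is at most $2(\nu^A_p+\nu^B_p)/b$, where $\nu^E_p=|\Delta\cap\{b<x_E\le3a\}|$.

Multiplying by $a$, phase $p$ contributes at most $16\delta+2(p+1)(\nu^A_p+\nu^B_p)$. Each position lies in at most two of the intervals $(b,3a]$, so $\sum_p\nu^E_p\le4\delta$.

Phase $p_0$ is reached with probability $1/p_0!<(p_0+1)\delta$. In total $\Pr(J_A\ne J_B)\le34p_0\delta$, and Proposition 5.1 adds $2\delta$. $\square$

### C.4 Proof of Proposition 5.3

**Exactness.** A trial moves down by $D=\sum_{i\in I_p}\ell_i(1+\epsilon\zeta_i)$, where the $\zeta_i$ are independent unit exponentials, independent of the start. A nonpositive final position means that it ran off the tape.

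On $(0,\infty)$, the final position has density
$$\gamma\,\frac\epsilon a\,e^{-\epsilon x/a},\qquad\gamma=\mathbb Ee^{-\epsilon D/a}\ge e^{-2\epsilon(1+\epsilon)},$$
where the inequality is Jensen's. In the same way, the position after any skip or scan has density at most $(\epsilon/a)e^{-\epsilon x/a}$.

After the final test, the selected position has constant density $\gamma\epsilon e^{-\epsilon}/a$ on $(b,a]$. Mixing over the phases gives a uniform position on $(0,1]$. The unconditional expected number of trials of phase $p$ is
$$N_p=\frac{ae^\epsilon}{\gamma\epsilon}\le\frac{5a}{4\epsilon}.\tag{7}$$
Whether a trial is run depends only on the phase and on earlier trials. The expected number of trials with a given property is therefore $N_p$ times its probability in one trial.

**Termination.** Let $\ell_{i+1}<s\le\ell_i$ and $i\in I_p$. Stages before $i$ have floors at least $s$, so they inspect no position at most $s$. Phases after $p$ have total probability $b$. A trial of phase $p$ that inspects such a position must do one of two things.

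- *End in $(b,s]$.* The expected number of such trials is at most $N_p\gamma(\epsilon/a)(s-b)=e^\epsilon(s-b)$.
- *Scan from above the floor down to the floor in a stage $k\ge i$.* The expected number is at most $N_p(\epsilon/a)\sum_{k\ge i}\epsilon\ell_k\le\frac52\epsilon\ell_i$.

The total is at most $s+4\epsilon\ell_i$. Since $\ell_i\le\bar g(s)\le2g(s)$, this is at most $\big(\frac1{1+\theta}+\frac\theta2\big)g(s)\le g(s)$.

**Matching.** We may ignore the floors, since they change no outcome. In one trial, consider the event that $A$ selects a point and $B$ does not select that point. All marks found by $A$ then have position above $b$. Split according to where the parties first differ.

1. *In the first stage.* By (6), the scanned regions differ in measure at most $3\delta$. The probability is at most $3\delta/(\epsilon a)$.
2. *In one of the $2p$ later stages.* Apply Proposition C.1 with $\ell=\ell_i$ and $\lambda=\epsilon\ell_i$, so that $\int\psi\le3\ell_i$. Integrate over the position of the anchor, using the density bound above. Each stage contributes at most $3\nu_p^A/a$, where now
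$$\nu^E_p=\int_{\Delta\cap\{x_E>b\}}e^{-\epsilon x_E(z)/a}\,dz.$$
3. *In the final test.* Either $A$'s position is in $(b,b+\delta]\cup(a-\delta,a]$, or $V$ separates the two thresholds. The probability is at most $3\epsilon\delta/a\le\delta/(\epsilon a)$.

Exchange the parties and use (7). Phase $p$ then contributes at most
$$\frac5{4\epsilon}\left(\frac{8\delta}\epsilon+6p\,(\nu^A_p+\nu^B_p)\right).$$

For fixed $x$, consider the first phase with $b<x$. In the $k$-th phase after it, $x/a\ge2^{k-1}\ge k$. Hence
$$\sum_p\nu_p^E\le|\Delta|\sum_{k\ge0}e^{-\epsilon k}\le4\delta/\epsilon.$$

Let $p_0=\lceil\sqrt{g^*(\delta)}\rceil$. The phases $p<p_0$ contribute at most $70p_0\delta/\epsilon^2$. The others have total probability $\ell_{p_0^2}\le\delta$. Proposition 5.1 completes the proof. $\square$

## D Proof of Proposition 6.1

Put $n=\lceil1/\delta\rceil$ and $\kappa=n\,\mathcal E(\delta)$. The coupling inequality gives $\mathcal E(\delta)\ge\delta$, so
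$$1\le\kappa\le2\,\mathcal E(\delta)/\delta.$$

### D.1 Reduction to an Order-Invariant System

**Proof Step 1: Hiding the upper layers.** We use the nested targets (4), with $q_1=1$. Given $q_j$, choose an integer $t_j\ge1$ such that, for all $1\le k<n$,
$$S(1/q_j)\le k/n\quad\Longrightarrow\quad\Pr(\tau>t_j)\le g(k/n)+1/j.$$
Then set $q_{j+1}=q_j/(njt_j)$.

For $v\in A$, let $E(A,v)$ be the event that the output for $P^A$ lies in $C_v\setminus C_{v+1}$. For fixed $A$ these events are disjoint, and their probabilities tend to $1/n$ as $\min A\to\infty$.

For $1\le k<n$, let $j<j'$ be the elements of $A$ at depths $k+1$ and $k$. Define
$$H_k(A)=\{\tau_A>t_j\}\cup\{Y_i\in C_{j'}\text{ for some }i\le t_j\}.$$
This event contains $E(A,v)$ for every $v$ of depth at most $k$. Since $S_A(1/q_j)\le k/n$, its probability is at most $g(k/n)+2/j$.

On $C_{j'}$ we have $r_A\ge t_j$. Off $C_{j'}$, the ratio depends only on the elements of depth greater than $k$. By Definition 3.1, $H_k(A)$ depends on $A$ only through its elements of depth at least $k$.

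**Proof Step 2: Ramsey's theorem.** Fix an integer $N$. Colour each $(n+1)$-set of positive integers by the list of numbers $\Pr(E(A,v)\setminus E(B,v))$, rounded to multiples of $1/N$. Here $A,B$ range over its $n$-subsets and $v\in A\cap B$, all indexed by rank.

There are finitely many colours, so some infinite set has all its $(n+1)$-subsets of one colour. Take $2N+1$ of its elements larger than $N$, and relabel them $-N,\dots,N$ in order.

Let $N\to\infty$ along a subsequence on which all finite-dimensional laws of the indicators converge. We obtain events indexed by the $n$-subsets of $\mathbb Z$. With $\mu=n\Pr$, they satisfy the following, up to null sets.

- **(a)** For each $A$, the events $E(A,v)$, $v\in A$, are disjoint and have measure $1$.
- **(b)** $H_k(A)$ depends only on the elements of depth at least $k$. It contains $E(A,v)$ for $v$ of depth at most $k$, and has measure at most $ng(k/n)$.
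- **(c)** $\rho_v(A,B)=\mu(E(A,v)\setminus E(B,v))$ is a pseudometric on the sets containing $v$. For neighbours, it depends only on the relative order of $A,B,v$, and $\sum_{v\in A\cap B}\rho_v(A,B)\le\kappa$.

### D.2 Two Moves

A *push* removes the smallest element and adds a new largest one. Let $\alpha_d$ be the resulting $\rho_v$ for the element whose depth changes from $d$ to $d+1$.

A *deletion* removes the element of depth $e$ and adds an element below the original minimum. Let $\beta_{e,d}$ be the resulting $\rho_v$ for the element of depth $d<e$, whose depth is unchanged.

By (c), these numbers are well defined, $\sum_d\alpha_d\le\kappa$, and $\sum_{d<e}\beta_{e,d}\le\kappa$ for each $e$. Write
$$\alpha[i,i')=\sum_{i\le d<i'}\alpha_d,\qquad\beta_D[i,i')=\sum_{i\le l<i'}\beta_{D+l,D}.$$

If $3M\le n$, then $\sum_{M\le D<2M}\beta_D[1,M)$ involves fewer than $2M$ values of $e$. Hence
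$$\beta_D[1,M)\le2\kappa\quad\text{for some }D\in[M,2M).\tag{8}$$

For $w>u\ge0$, let $A(u,w)$ consist of the $n$ largest elements of $\mathbb Z\setminus\{1,\dots,u\}$ that are at most $w$. In $A(u,u+k-1)$, the elements of depth at least $k$ are $0,-1,\dots$. So for $2\le k<n$,
$$H_k:=H_k\big(A(u,u+k-1)\big)\quad\text{does not depend on }u.$$

Finally, suppose $v>u\ge0$, $d,d'\in[m,D]$ and $v+D\le n$. Then
$$\rho_v\big(A(0,v+d-1),\,A(u,v+d'-1)\big)\le2\alpha[m,D)+\beta_D[v-u,v).\tag{9}$$
To see this, push until $v$ has depth $D$. Delete $1,\dots,u$ in that order, noting that $l$ has depth $D+v-l$ when it is deleted. Then undo pushes until $v$ has depth $d'$, and apply the triangle inequality.

### D.3 General Profiles

**Proof Step 1: Each scale has a cost.** Suppose $2m\le L\le D\le n-L$ and $L-m\ge2ng(2m/n)$. We claim that
$$2\alpha[m,D)+\beta_D[m,L)\ge\tfrac12.\tag{10}$$

In $A(0,L+m-1)$, the elements $v\in(m,L]$ have depths in $[m,L)$. Their events are disjoint, with total measure $L-m\ge2\mu(H_{2m})$. So for some such $v$, at least half of its event lies outside $H_{2m}$.

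In $A(v-m,v+m-1)$, the same element has depth $m$, and its event lies inside $H_{2m}$. The distance $\rho_v$ between the two sets is thus at least $1/2$, and (9) gives (10).

**Proof Step 2: Adding the scales.** We may assume $g^*(\delta)\ge2$. Let $T=\lfloor(g^*(\delta)-2)/4\rfloor$, and define
$$L_0=1,\qquad L_{i+1}=\lfloor4n\,\bar g(2L_i/n)\rfloor\quad(i<T).$$
Since $\bar g(s)\ge2s$, the number $L_i/n$ is at most the $4i$-th iterate of $\bar g$ at $\delta$. Hence $L_T<n/2$. Also $L_{i+1}\ge2L_i$ and $L_{i+1}-L_i\ge2ng(2L_i/n)$.

Let $N=\lfloor8\kappa\rfloor+1$, and suppose $T\ge N(N+1)$. Among $N$ disjoint runs of $N+1$ consecutive scales, one satisfies
$$\alpha[L_i,L_{i+N+1})\le\kappa/N<1/8.$$

Put $M=L_{i+N}<n/4$ and take $D$ from (8). Then $D<L_{i+N+1}$, so (10) gives $\beta_D[L_l,L_{l+1})>1/4$ for $i\le l<i+N$. Summing gives $\beta_D[1,M)>N/4>2\kappa$, which contradicts (8).

Therefore $T\le N(N+1)-1$, and
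$$g^*(\delta)\le4T+5\le4N(N+1)+1\le361\kappa^2.$$
With $\kappa\le2\mathcal E(\delta)/\delta$, this proves the first bound.

### D.4 The Profile $g(s)=s$

Now $\mu(H_k)\le k$. By (a) and (b), $H_k$ *equals* the union of the events of the $k$ largest elements of $A(u,u+k-1)$, for every $u$.

Let $N=\lfloor24\kappa\rfloor+1$. For an integer $m\ge1$, put $L=24m$ and $M=2(N+1)L$. We claim that
$$3M\le n\quad\Longrightarrow\quad\alpha[m,2M)>1/24.\tag{11}$$

Suppose not. Take $D$ from (8) and fix $k\in\{2L,4L,\dots,2NL\}$. Under $L$ pushes, the elements of initial depth at most $k$ move by a total distance of at most
$$m+L\,\alpha[m,2M)\le L/12.\tag{12}$$
Indeed, those of initial depth below $m$ contribute at most $m$, and the others use each $\alpha_d$ at most $L$ times.

**Proof Step 1: Two blocks occupy the same set.** Let $Z=H_{k+L}\setminus H_k$. Push $A(u,u+k-1)$ a total of $L$ times. Let $H'$ be the union of the new events of its former $k$ largest elements, and $B_u$ the union of the events of the $L$ added elements.

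Then $H_{k+L}$ is the disjoint union of $H'$ and $B_u$, and $\mu(H_k\setminus H')\le L/12$ by (12). It follows that
$$\mu(Z)\le L+L/12,\qquad\mu(B_u\setminus Z)\le L/12\quad\text{for every }u.$$

The set $B_0$ belongs to the block $[k,k+L)$ in $A(0,k+L-1)$. The set $B_L$ belongs to the block $[k+L,k+2L)$ in $A(L,k+2L-1)$.

**Proof Step 2: Separating them is costly.** In $A(0,k+2L-1)$ the two blocks have disjoint events of total measure $2L$. At least $11L/12$ of this lies outside $Z$. In passing to this set from their own, the elements of the two blocks therefore move by a total distance of at least $11L/12-2L/12=3L/4$.

The first block moves by at most $L/12$, by (12). In the second block, the elements of depth below $m$ move by at most $m$ in total. By (9), each of the others moves by at most $1/12+\beta_D[k,k+2L)$. Thus
$$\frac{3L}4\le\frac L{12}+\frac L{24}+\frac L{12}+L\,\beta_D[k,k+2L),$$
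and $\beta_D[k,k+2L)\ge1/2$. Summing over the $N$ values of $k$ gives $\beta_D[1,M)\ge N/2>2\kappa$. This contradicts (8) and proves (11).

**Proof Step 3: Adding the scales.** Put $\Lambda=144(N+1)$, so that $3M=\Lambda m$. If $n\ge\Lambda^N$, apply (11) with $m=1,\Lambda,\dots,\Lambda^{N-1}$. The ranges $[m,2M)$ are disjoint, so $\sum_d\alpha_d>N/24>\kappa$, which is impossible.

Hence $\ln n<N\ln(144(N+1))$ with $N\le25\kappa$. This gives $\kappa=\Omega(\ln n/\ln\ln n)$, which is the second bound. $\square$
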